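\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\A}{{\mathbb A}}
\newcommand{\I}{{\mathbb I}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\disc}{disc}

\title[Approximation rate with unrestricted weights]{The Approximation Rate of Complex and Hypercomplex Networks with Unrestricted Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to a logarithm, how fast shallow complex-valued networks with the modReLU or the cardioid activation approximate smooth functions. Nothing is assumed about the size of the weights or the way they are chosen. With $m$ neurons and $d$ real inputs, the worst-case error on the unit ball of $C^r$ lies between $c(m\log m)^{-r/d}$ and $Cm^{-r/d}$. The same holds for quaternionic, octonionic, Clifford and multicomplex networks. The lower bound is valid for every semialgebraic activation function, and logarithms and arctangents are allowed as well. It follows from a new bound $O(m\log(m/\varepsilon))$ on the $\varepsilon$-entropy of such networks.
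\end{abstract}

\maketitle

\section{Introduction}

We consider the question of whether the rate $m^{-r/d}$, obtained in 1996 by Mhaskar~\cite{Mh} for the approximation of $C^r$ functions of $d$ variables by $m$ neurons, can be improved for the activation functions used in complex and hypercomplex networks. Two standard examples are the modReLU~\cite{ASB} and the cardioid~\cite{VYL}:
\begin{equation}\label{act}
\sigma_1(z)=\max(|z|-\mu,0)\,\frac{z}{|z|}\quad(\mu>0),\qquad
\sigma_2(z)=\frac12\Big(1+\frac{\Re z}{|z|}\Big)z,
\end{equation}
with $\sigma_1(0)=\sigma_2(0)=0$. Universality of complex and hypercomplex networks is studied in~\cite{Vo,VVV}. Geuchen and Voigtlaender~\cite{GV} proved that shallow complex networks with either activation in~\eqref{act} attain the rate $m^{-r/d}$, where $d$ is the real input dimension. This is optimal if the weights must depend continuously on the target~\cite{DHM,GV}. For the modReLU it is also optimal, up to logarithms, among networks whose weights grow moderately~\cite{CLMPV}.

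Without such restrictions the answer depends on the activation. Maiorov and Pinkus~\cite{MP} built a real analytic activation with the faster rate $m^{-r/(d-1)}$. Geuchen, Salanevich, Schavemaker and Voigtlaender~\cite{GSSV} showed that no complex activation does better than $m^{-r/(d-2)}$, and that a specially constructed one attains this rate. On the other hand, the lower bound $(m\log m)^{-r/d}$ is known for piecewise polynomial, rational, Gaussian and logistic activations~\cite{MM1,MM2}, and for the logistic function of $\Re z$~\cite{GV}. In these cases the values of a network on a grid are piecewise rational functions of suitable parameters, of degree polynomial in $m$, and Warren's theorem~\cite{Wa} applies.

The square root in $|z|$ blocks this argument. Removing $m$ square roots requires a product over $2^m$ conjugates. Accordingly, the general bounds on the VC dimension~\cite{GJ,KM} are of order $m^2$ or more, and they give the exponent $2r/d$ at best. Nor can one replace the activation by a polynomial approximant, because large outer weights magnify any error. To our knowledge, the optimal exponent for~\eqref{act} has therefore remained open.

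In this paper we prove that it is $r/d$. More generally, we prove the lower bound $(m\log m)^{-r/d}$, in $L^1$, for all semialgebraic activations and dictionaries. Along a line, a network and all its conjugates satisfy one linear differential equation of order $O(m)$. Its coefficients are rational in the parameters, and we bound them uniformly in the weights. Solving this equation numerically from a single base point recovers the sign of the network at most inputs, using polynomials of degree only $m^{O(1)}$.

Several ingredients are classical. Differential equations for algebraic functions are discussed in~\cite{BCLSS}. Their splitting into first order factors goes back to Frobenius and P\'olya~\cite{Po}. Related Wronskian and logarithmic derivative estimates appear in~\cite{VP,Na} and, for sums of square roots, in~\cite{KS}. Continuation of solutions by truncated Taylor series is taken from computer algebra~\cite{CC,vdH}.

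We do not remove the logarithm between the two bounds. Also, our entropy bound concerns Lebesgue measure, and we make no claim about the VC dimension on arbitrary finite sets.

The plan is the following. Section~\ref{operators} introduces the admissible neurons and the differential operator of a network. Section~\ref{bounds} contains the entropy bound and the lower bound for approximation. In Section~\ref{hyper} we obtain the rate of complex and hypercomplex networks. Appendix A recalls the classical tools, Appendix B proves the estimate for the differential operator, and Appendix C proves the theorems of Section~\ref{bounds}.

\section{Networks and their differential operators}
\label{operators}

We write $\I=[0,1]^d$, and $|E|$ for the Lebesgue measure of a set $E$. The function $\sgn$ takes the values $-1,0,1$. Throughout, $m\ge2$. The positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They depend only on the dictionary $\varphi$, on $d$, and on the smoothness $r$.

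\subsection{Log-algebraic dictionaries}

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by real polynomial inequalities. A function is semialgebraic if its graph is; it need not be continuous.

\begin{definition}
A function $\varphi:\R^p\times\R^d\to\R$ is \textbf{log-algebraic} if it is a finite sum of terms of the forms
$$a,\qquad a\log u\quad(u>0),\qquad a\arctan u,$$
where $a$ and $u$ are real semialgebraic functions. Its networks of width $m$ form the set
$$\Sigma_m(\varphi)=\Big\{\sum_{j=1}^m c_j\,\varphi(\theta_j,\cdot)\ :\ c_j\in\R,\ \theta_j\in\R^p\Big\}.$$
\end{definition}

\begin{example}
The function $\Re\big(c\,\sigma(w^Tx+b)\big)$, with $\theta=(c,w,b)$, is log-algebraic for both activations in~\eqref{act}. The same is true for $z/(1+|z|)$ and for the principal branch of $\operatorname{arcsinh}z$. Real examples are neurons with activation $\arctan t$, $t/\sqrt{1+t^2}$ or $t+\sqrt{t^2+4}$, and multiquadrics or thin plate splines with free centers and scales.
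\end{example}

Each of the three kinds of terms can be written as $a\Log b$. Here $a,b$ are complex-valued semialgebraic functions, $b\notin(-\infty,0]$, and $\Log$ is the principal logarithm. Indeed, $a=a\Log e$ and $\arctan u=\frac1{2i}\Log\frac{1+iu}{1-iu}$. We enlarge $\theta$ by the outer weight and by a coordinate that selects the term. After multiplying $m$ by a constant, it is then enough to study sums of real-valued functions of the form
\begin{equation}\label{net}
f(x)=\sum_{j=1}^m a(\theta_j,x)\Log b(\theta_j,x),
\end{equation}
for one fixed pair $a,b$. We abbreviate $a_j=a(\theta_j,\cdot)$ and $b_j=b(\theta_j,\cdot)$.

\begin{proposition}\label{equations}
For each $j$ there are $\alpha_j,\beta_j\in\R[x]$ and $P_j,Q_j\in\R[x][y]$, of total degree at most $C$, with $P_j,Q_j$ monic in $y$, such that the polynomial
$$\delta_j(x)=\alpha_j(x)\,\beta_j(x)\,Q_j(x,0)\,\disc_yP_j(x)\,\disc_yQ_j(x)$$
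is nonzero, and such that $P_j(x,\alpha_ja_j)=Q_j(x,\beta_jb_j)=0$ wherever $\delta_j(x)\neq0$.
\end{proposition}

\begin{proof}
Fix $\theta$. The graph of a real semialgebraic function of $x$ has empty interior. It therefore lies in the zero set of the product of those defining polynomials which do not vanish identically at $\theta$. This product has bounded degree and involves $y$. The function, multiplied by the leading coefficient in $y$, is thus a root of a monic polynomial of bounded degree.

Apply this to $\Re a_j$ and $\Im a_j$, with a common multiplier $\alpha_j$. Then form the monic polynomial whose roots are all the combinations $y'\pm iy''$ of the two sets of roots, and let $P_j$ be its squarefree part. Do the same for $b_j$. As $b_j\ne0$, a factor $y$ can be dropped from $Q_j$.
\end{proof}

We fix such a choice for each $f$. Let $\lambda\in\R^{O(m)}$ be the vector of the coefficients of all these polynomials.

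\subsection{The differential operator of a network}

Let $v\in\R^d$ be a direction, regarded as a variable. Put $\partial_v=\sum_iv_i\,\partial/\partial x_i$ and $\mathbb F=\R(x,v)$. With a formal symbol $\ell$, define
$$\mathcal A_j=\mathbb F[y_1,y_2]/\big(P_j(y_1),Q_j(y_2)\big),\qquad \mathcal M_j=\mathcal A_j\oplus\mathcal A_j\ell .$$
In $\mathcal A_j$ we write $a_j=y_1/\alpha_j$ and $b_j=y_2/\beta_j$. Implicit differentiation extends $\partial_v$ to $\mathcal A_j$, and the rule $\partial_v\ell=\partial_vb_j/b_j$ extends it to $\mathcal M_j$.

We use the basis of $\mathcal M_j$ formed by the monomials in $y_1,y_2,\ell$. The inverses of $\partial_yP_j(y_1)$, $\partial_yQ_j(y_2)$ and $y_2$ are given by universal formulas, with denominators $\disc P_j$, $\disc Q_j$ and $Q_j(x,0)$. Hence the derivative of a basis element has coordinates which are polynomials of bounded degree in $(x,v,\lambda)$, divided by $\delta_j$. By induction, the coordinates of
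\begin{equation}\label{coords}
\delta_j^{k+1}\,\partial_v^ka_j\qquad\text{and}\qquad \delta_j^{k+1}\,\partial_v^k(a_j\ell)
\end{equation}
are polynomials of degree $O(k+1)$ in $(x,v,\lambda)$. These polynomials depend only on $k$ and on the degrees of $P_j,Q_j$ in $y$.

\begin{definition}[Operator of a network]
Let $Y=(a_1\ell,\dots,a_m\ell)\in\bigoplus_j\mathcal M_j$. The operator of $f$ is the monic operator of least order
$$L=\partial_v^q+c_1\partial_v^{q-1}+\dots+c_q,\qquad c_k\in\mathbb F,$$
such that $LY=0$.
\end{definition}

The order satisfies $q\le\sum_j\dim\mathcal M_j=O(m)$. If $q=0$, then $f=0$ almost everywhere. Otherwise, choose $q$ coordinates in which $Y,\dots,\partial_v^{q-1}Y$ have a nonzero determinant. Clear the denominators row by row using~\eqref{coords}. Cramer's rule gives
\begin{equation}\label{cramer}
c_k=\frac{\Delta_k(x,v,\lambda)}{\Delta_0(x,v,\lambda)},\qquad \deg\Delta_k=O(m^2),\qquad \Delta_0(\cdot,\cdot,\lambda)\not\equiv0 .
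\end{equation}
The \emph{type} of $f$ consists of the degrees in $y$ of all $P_j,Q_j$, together with the set of chosen coordinates. There are $2^{O(m)}$ types, and the polynomials $\Delta_k$ depend only on the type.

\subsection{Properties of the operator}

We call $(u,v)\in\R^d\times\R^d$ \emph{generic} for $f$ if $\Delta_0(u,v,\lambda)\prod_j\delta_j(u)\ne0$. Almost every pair is generic. On the line $x=u+tv$, the derivation $\partial_v$ becomes $\partial=d/dt$, and the $c_k$ become rational functions of $t\in\C$. The next estimate, proved in Appendix B, holds however large the weights are and however close the neurons are to each other.

\begin{theorem}[Uniform coefficient bound]\label{coef}
There is a constant $C_0\geq1$ with the following property. For every $f$ as in~\eqref{net} with $q\ge1$, and every generic $(u,v)$, there is a set $Z\subset\C$ of at most $C_0m^4$ points such that:
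\begin{itemize}
\item[i)] $Z$ contains the zeros of $\Delta_0$ and of all $\delta_j$ on the line;
\item[ii)] $F(t)=f(u+tv)$ is analytic on $\R\setminus Z$, and $LF=0$ there;
\item[iii)] if $\eta>0$ and $\operatorname{dist}(t,Z)\ge\eta$, then $|c_k(t)|\le(C_0m^4/\eta)^k$ for $1\le k\le q$.
\end{itemize}
\end{theorem}

\section{Entropy and approximation bounds}
\label{bounds}

In this section $\varphi$ is any log-algebraic dictionary. The three theorems are proved in Appendix C.

\subsection{First bound: metric entropy}

We begin by replacing the sign of a network with a rule that has few sign patterns. The rule depends on a base point $x_0$.

\begin{theorem}[Polynomial sign rule]\label{rule}
Let $0<\eta\le1/2$. To each $f$ as in~\eqref{net} one can attach a Borel function $s_f:\I\times\I\to\{-1,0,1\}$ such that:
\begin{itemize}
\item[i)] $\big|\{(x_0,x):s_f(x_0,x)\ne\sgn f(x)\}\big|\le Cm^4\eta$;
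\item[ii)] for any $x_0,x_1,\dots,x_N\in\I$, the vector $\big(s_f(x_0,x_i)\big)_{i=1}^N$ takes at most $(Nm/\eta)^{Cm}$ values as $f$ varies.
\end{itemize}
\end{theorem}

We write $[f]=\max(0,\min(1,f))$.

\begin{theorem}[Entropy bound]\label{entropy}
Let $0<\varepsilon\le1/2$ and $\mathcal F\subset\Sigma_m(\varphi)$. Assume one of the following:
\begin{itemize}
\item[i)] $|\{x\in\I:\sgn f\ne\sgn g\}|\ge\varepsilon$ for all distinct $f,g\in\mathcal F$;
\item[ii)] $\|[f]-[g]\|_{L^1(\I)}\ge\varepsilon$ for all distinct $f,g\in\mathcal F$.
\end{itemize}
Then $\mathcal F$ has at most $(m/\varepsilon)^{Cm}$ elements.
\end{theorem}

It follows that a nearly linear number of examples suffices for learning, with no bound on weights or margins.

\begin{proposition}
Let $B\ge1$ and $0<\varepsilon,\zeta\le1/2$. There is a learning rule using
$$O\big(\varepsilon^{-2}(m\log(Bm/\varepsilon)+\log(1/\zeta))\big)$$
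independent examples with the following property. For every distribution on $\I\times\{-1,1\}$ whose input density is at most $B$, with probability at least $1-\zeta$ its classification error exceeds the infimum over $\{\sgn f:f\in\Sigma_m(\varphi)\}$ by at most $\varepsilon$.
\end{proposition}

\begin{proof}
Take a maximal family as in Theorem~\ref{entropy}~i), with separation $\varepsilon/(2B)$. The error of any network is within $\varepsilon/2$ of the error of some member. Minimize the empirical error over the family, and apply Hoeffding's inequality with a union bound.
\end{proof}

\subsection{Second bound: approximation of smooth functions}

For an integer $r\ge1$, let $\mathcal B^r$ be the set of $G\in C^r(\I)$ whose partial derivatives of orders $0,\dots,r$ are bounded by $1$ in absolute value.

\begin{theorem}[Lower bound for approximation]\label{lower}
For all $m\ge2$,
$$\sup_{G\in\mathcal B^r}\ \inf_{f\in\Sigma_m(\varphi)}\|G-f\|_{L^1(\I)}\ \ge\ c\,(m\log m)^{-r/d}.$$
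\end{theorem}

\begin{remark}
The bound passes to all $L^p$ norms with $p\geq1$, and to all Sobolev balls of order $r$. Together with~\cite{Mh}, it shows that $r/d$ is also the exact exponent of real networks with activation $\arctan t$, $t/\sqrt{1+t^2}$ or $t+\sqrt{t^2+4}$. By~\cite{MP}, ``log-algebraic'' cannot be replaced by ``real analytic''.
\end{remark}

\section{Complex and hypercomplex networks}
\label{hyper}

\subsection{The algebras and their networks}

Let $\A=\R^D$ carry a bilinear product whose unit $1$ is the first basis vector. We write $\Re z$ for the first coordinate, and $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. Then~\eqref{act} defines two maps $\A\to\A$.

\begin{definition}
The algebra $\A$ is \textbf{admissible} if $D$ is even and the bilinear form $(w,x)\mapsto\Re(wx)$ is nondegenerate.
\end{definition}

\begin{example}
The complex numbers, quaternions and octonions are admissible. So are the Clifford algebras of nondegenerate forms in at least one variable, and the bicomplex and multicomplex algebras~\cite{Pr}. In their standard bases, $\Re(wx)$ is diagonal with entries $\pm1$.
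\end{example}

Put $d=Dn$ and identify $\A^n$ with $\R^d$. A shallow network with $m$ neurons is a function
\begin{equation}\label{hnet}
x\longmapsto c_0+\sum_{j=1}^mc_j\,\sigma\Big(\sum_{k=1}^nw_{jk}x_k+b_j\Big),\qquad c_j,w_{jk},b_j\in\A .
\end{equation}
Let $E_{m,p}(\sigma)$ be the supremum, over all $G:\I\to\A$ with coordinates in $\mathcal B^r$, of the $L^p(\I)$ distance from $G$ to the set of networks~\eqref{hnet}.

\subsection{The approximation rate}

For $\A=\C$ the upper bound below is due to~\cite{GV}. We extend it to the other algebras by the method of small inner weights of~\cite{Mh}, which needs the following fact. Put $\Omega=\{|z|>\mu\}$ for $\sigma_1$, and $\Omega=\A\setminus\{0\}$ for $\sigma_2$.

\begin{proposition}\label{jets}
Let $\A$ be admissible, $\sigma\in\{\sigma_1,\sigma_2\}$ and $s\ge0$. Consider the neurons $c\,\sigma(\sum_kw_kx_k+b)$ with $b\in\Omega$. Their Taylor polynomials of order $s$ at $x=0$ span, over $\R$, all polynomial maps $\R^d\to\A$ of degree at most $s$.
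\end{proposition}

\begin{proof}
Write $Wx=\sum_kw_kx_k$. If the claim fails, there is a nonzero polynomial map $\pi:\R^d\to\A$ such that the functional $g\mapsto\langle\pi(\nabla),g\rangle(0)$ vanishes on all these neurons. By rescaling $W$ we may assume that $\pi$ is homogeneous. Fix $W$ and put $R(\xi)=\pi(W^T\xi)$. Then
$$\langle R(\nabla),c\,\sigma\rangle=0\quad\text{on }\Omega,\qquad\text{for all }c\in\A.$$

On $\Omega$, the map $\sigma$ is a linear map plus a nonzero multiple of $h(z)/|z|$, where $h(z)=z$ or $h(z)=(\Re z)z$. Since $|z|$ is not a rational function, the two parts are annihilated separately. Thus the tempered distribution $\langle R(\nabla),c\,h(z)/|z|\rangle$ is supported at the origin, and its Fourier transform is a polynomial.

The Fourier transform of $1/|z|$ is a nonzero multiple of $|\xi|^{1-D}$. Hence
$$\langle R(\xi),c\,H(\xi)\rangle,\qquad H(\xi)=h(\nabla)|\xi|^{1-D},$$
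agrees with a polynomial for $\xi\ne0$. As $D$ is even, it is also $|\xi|$ times a rational function, so it vanishes. At $\xi=1\in\A$, the value of $H$ is $1-D$ or $D(D-1)$ times the unit. Since $c$ is arbitrary, $\pi(W^T1)=R(1)=0$. Finally, $W^T1$ is the functional $x\mapsto\Re(Wx)$, which is arbitrary by nondegeneracy. So $\pi=0$, a contradiction.
\end{proof}

\begin{theorem}[Rate of modReLU and cardioid networks]\label{rate}
Let $\A$ be admissible and $\sigma\in\{\sigma_1,\sigma_2\}$. For all $n,r\ge1$, $1\le p\le\infty$ and $m\ge2$,
$$c\,(m\log m)^{-r/(Dn)}\ \le\ E_{m,p}(\sigma)\ \le\ C\,m^{-r/(Dn)} .$$
The lower bound holds for every algebra $\A$ and every activation with log-algebraic coordinates.
\end{theorem}

\begin{proof}
The real part of~\eqref{hnet} belongs to $\Sigma_m(\varphi)$ for the log-algebraic dictionary $\varphi=c'+\Re\big(c\,\sigma(Wx+b)\big)$. Theorem~\ref{lower} gives the lower bound.

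By Proposition~\ref{jets} there are $D\binom{s+d}{d}$ neurons $g_i$, smooth near $0$, whose Taylor polynomials $T_i$ form a basis of the polynomial maps of degree at most $s$. Given such a map $S$ and $0<t<1$, write $S(x/t)=\sum_i\gamma_iT_i(x)$. For fixed $S$ and $t\to0$, the real numbers $\gamma_i$ are at most a constant times $t^{-s}$. The difference $g_i(tx)-T_i(tx)$ is at most a constant times $t^{s+1}$ on $\I$. Hence the networks $\sum_i\gamma_ig_i(tx)$ converge to $S$ uniformly on $\I$. By Jackson's theorem, each element of $\mathcal B^r$ is within $Cs^{-r}$ of a polynomial of degree $s$. We take $s$ of order $m^{1/d}$.
\end{proof}

Two questions remain. One is whether the logarithm in Theorem~\ref{rate} can be removed. The other is whether Theorem~\ref{entropy} holds for activations such as softplus and GELU, which are not log-algebraic.

\section*{Appendix A: Classical tools}

\subsection*{Semialgebraic families}
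We use three standard facts from~\cite{BCR}.
\begin{enumerate}
\item A set defined by a first order formula from semialgebraic sets is semialgebraic (Tarski--Seidenberg).
\item In a semialgebraic family of subsets of $\R$, the number of connected components is uniformly bounded. The same holds for the number of discontinuities in a semialgebraic family of functions on $\R$.
\item In a semialgebraic family of sets, the relation ``two points lie in the same connected component of a fiber'' is semialgebraic. This follows from Hardt's triviality theorem.
\end{enumerate}

\subsection*{Warren's theorem}
A list of $N$ real polynomials of degree at most $k\ge1$ in $s$ variables takes at most $(CkN)^s$ sign vectors in $\{-1,0,1\}^N$, with $C$ absolute. See~\cite{Wa}, and~\cite{GJ} for the version with zero signs.

\subsection*{Bloch's theorem}
If $g$ is holomorphic on the disc of radius $\rho$ about $t$, then its image contains a disc of radius $c\rho|g'(t)|$, with $c>0$ absolute~\cite[Chapter XII]{Co}.

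\subsection*{Sublevel sets}
Let $F$ be real and $C^k$ on a compact interval, with $k\geq 1$ and $|F^{(k)}|\ge\beta>0$. Then
\begin{equation}\label{sublevel}
\big|\{|F|\le\alpha\}\big|\le2k(\alpha/\beta)^{1/k}.
\end{equation}
Indeed, if this closed set has measure $\omega>0$, it contains points $t_0<\dots<t_k$ with gaps at least $\omega/k$. The divided difference of $F$ at these points has absolute value at least $\beta/k!$ and at most $\alpha(2k/\omega)^k/k!$.

\section*{Appendix B: Proof of the coefficient bound}

\begin{proof}[Proof of Theorem~\ref{coef}]
We restrict the constructions of Section~\ref{operators} to the line, and work over $\C(t)$. As $(u,v)$ is generic, $L$ is still the monic operator of least order that annihilates $Y$.

Let $Y_1,\dots,Y_{2m}$ be the elements $a_1,\dots,a_m,a_1\ell,\dots,a_m\ell$, in this order. Let $L_s$ be the monic operator of least order over $\C(t)$ that annihilates $Y_1,\dots,Y_s$, and put $L_0=1$. The coefficient of $\ell$ in $L(a_j\ell)$ is $La_j$, so $L_{2m}=L$. As in~\eqref{cramer}, each $L_s$ has order $O(m)$, and its coefficients are rational functions of degree $O(m^2)$.

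\medskip
\emph{Step 1: conjugates.}
Fix a disc on which no $\delta_j$ vanishes. A \emph{conjugate} of an element of $\mathcal M_j$ is obtained by substituting holomorphic roots of $P_j,Q_j$ for $y_1,y_2$, and a primitive of the resulting $b_j'/b_j$ for $\ell$. These substitutions commute with $\partial$. Let $V_s$ be the complex span of the conjugates of $Y_1,\dots,Y_s$.

Use every pair of roots, and for each pair use two primitives that differ by $1$. The values of the basis of $\mathcal M_j$ under these substitutions form a square matrix. It is invertible by Vandermonde's formula. Consequently the order of $L_s$, which is the rank of the derivatives of $(Y_1,\dots,Y_s)$, equals the rank of the Wronskian matrix of the conjugates. This rank is $\dim V_s$. Since $L_s$ annihilates $V_s$, its kernel is exactly $V_s$.

\medskip
\emph{Step 2: factorization.}
Let $Y_s\in\mathcal M_j$. Then $L_{s-1}Y_s$ lies in $\mathcal A_j$; for $s>m$ this holds because $L_{s-1}a_j=0$. By~\eqref{coords}, its coordinates have degree $O(m^3)$. Its conjugates are bounded in number, and they span $L_{s-1}V_s$. Choose a basis $g_1,\dots,g_k$ among them, so that $k=\dim V_s-\dim V_{s-1}\le C$. Define successively
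$$h_i=(\partial-r_{i-1})\cdots(\partial-r_1)g_i,\qquad r_i=h_i'/h_i .$$
The operator applied to $g_i$ has kernel spanned by $g_1,\dots,g_{i-1}$, so $h_i\ne0$. We obtain
$$L_s=(\partial-r_k)\cdots(\partial-r_1)L_{s-1},$$
because both sides are monic of order $\dim V_s$ and annihilate $V_s$.

The functions $g_i,h_i$ involve the roots of just one neuron. They lie in the splitting field of $P_jQ_j$, the function field of a compact Riemann surface $X_j$. On $X_j$, the function $t$ and the roots have bounded degree, and $dt$ has a bounded number of zeros. The degree of a sum, product or quotient is at most the sum of the degrees, and $\deg(dh/dt)\le2\deg h+C$. Hence $\deg g_i=O(m^3)$. Only a bounded number of further operations produces $h_i$, so $\deg h_i\le H$ for an integer $H=O(m^3)$.

Collecting the factors for all $s$ and renumbering, we get
\begin{equation}\label{factor}
L=(\partial-r_q)\cdots(\partial-r_1),\qquad r_i=h_i'/h_i,\qquad\deg h_i\le H .
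\end{equation}

\medskip
\emph{Step 3: the exceptional set.}
Let $Z$ consist of the following points:
\begin{itemize}
\item the zeros of $\Delta_0$ and of the $\delta_j$;
\item the finite values of $t$ at the zeros and poles of the $h_i$;
\item the discontinuities of the $a_j$ and $b_j$ on the real line.
\end{itemize}
Then $Z$ has $O(m^4)$ points, and i) holds. On $\R\setminus Z$ the functions $\alpha_ja_j$ and $\beta_jb_j$ are continuous simple roots of $P_j$ and $Q_j$, so they are analytic. There $F$ is locally a sum of conjugates of the elements $a_j\ell$. This gives ii).

\medskip
\emph{Step 4: the estimate.}
Let $\operatorname{dist}(t,Z)\ge\eta$. Continue~\eqref{factor} analytically to the open disc of radius $\eta$ about $t$. This disc lifts injectively to each $X_j$. So $h_i$ is holomorphic and has no zero on it. Unless $h_i$ is constant, it takes each value at most $H$ times.

The image of $\log h_i$ therefore contains no disc of radius larger than $\pi H$. Such a disc would contain $H+1$ points that are congruent modulo $2\pi i$. By Bloch's theorem, $|r_i|\le CH/\eta$ on the concentric disc of radius $\eta/2$.

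We now expand~\eqref{factor} one factor at a time. Multiplying on the left by $\partial-r$ changes the $k$-th coefficient from $c_k$ to $c_k+c_{k-1}'-rc_{k-1}$. At each step we reduce the radius by $\eta/(4q)$ and use Cauchy's estimate. By induction and Pascal's rule,
$$|c_k(t)|\le\binom qk\Big(\frac{CH+4q}{\eta}\Big)^k\le\Big(\frac{C_0m^4}{\eta}\Big)^k .$$
This proves iii).
\end{proof}

\section*{Appendix C: Proofs of the entropy and approximation bounds}

\subsection*{Proof of Theorem~\ref{rule}}

If $q=0$ we put $s_f=0$. From now on $q\ge1$. Let $C_1\ge1$ be a constant such that always $q\le C_1m$, and set
$$\Lambda=\frac{C_0m^4}{\eta},\qquad M=\lceil C_1m\Lambda\rceil,\qquad \rho=\frac12\Big(\frac{\eta}{8M^2}\Big)^M,$$
$$K=\lceil19M+\log_2(1/\rho)\rceil .$$
Then $M\ge\max(q\Lambda,1/\eta)$, and both $M$ and $K$ are at most $(m/\eta)^C$.

Let $\gamma\subset\C$ be the path made of the segments from $0$ to $(1+i)/2$ and from $(1+i)/2$ to $1$. Divide it into $4M$ equal steps, with nodes $t_0=0,t_1,\dots,t_{4M}=1$. Each step has length at most $1/(2M)$. Given $x_0,x\in\I$, we put $v=x-x_0$ and consider the complex path $x_0+\gamma v$.

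\begin{proof}
\emph{Step 1: labels of the branches.}
If $\delta_j$ vanishes somewhere on the path, neuron $j$ receives the label $*$. Otherwise we continue the roots $\alpha_j(x)a_j(x)$ and $\beta_j(x)b_j(x)$, and the value $\Log b_j(x)$, backwards along the path. At $x_0$ we arrive at
\begin{equation}\label{initial}
y_1=y_{1,j,\kappa},\qquad y_2=y_{2,j,\kappa'},\qquad \ell=\Log\frac{y_{2,j,\kappa'}}{\beta_j(x_0)}+2\pi i\nu .
\end{equation}
Here the roots of $P_j(x_0,\cdot)$ and $Q_j(x_0,\cdot)$ are numbered lexicographically, $\Im\Log$ lies in $(-\pi,\pi]$, and $\nu\in\mathbb Z$. The label is $(\kappa,\kappa',\nu)$.

We claim that the label takes finitely many values, and is a semialgebraic function of $x_0$, $x$, $\theta_j$ and the coefficients of $\alpha_j,\beta_j,P_j,Q_j$. Over the path, the graph of a continued root is a connected component of the zero set of $P_j$ or $Q_j$. By Appendix A, the continued roots thus form a semialgebraic family. This proves the claim for $\kappa$ and $\kappa'$. The integer $\nu$ is determined by the sequence of open quadrants and half-axes that the continuation of $b_j$ visits. This sequence has bounded length, and each possible sequence is described by a first order formula. The claim follows.

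\medskip
\emph{Step 2: definition of the rule.}
For a solution $F$ of $LF=0$ on the line $x_0+tv$, put
$$J=\big(F,\ F'/\Lambda,\ \dots,\ F^{(q-1)}/\Lambda^{q-1}\big)^T .$$
Then $J'=AJ$. With indices $0,\dots,q-1$, the nonzero entries of $A$ are
$$A_{k,k+1}=\Lambda,\qquad A_{q-1,k}=-c_{q-k}\Lambda^{k-q+1}.$$
Define $A^{[0]}=I$ and $A^{[k+1]}=(A^{[k]})'+A^{[k]}A$, so that $J^{(k)}=A^{[k]}J$. Put
$$T_s=\sum_{k=0}^K\frac{(t_{s+1}-t_s)^k}{k!}\,A^{[k]}(t_s),\qquad 0\le s<4M .$$

If some label is $*$, we set $s_f(x_0,x)=0$. Otherwise, let $J_0$ be the vector whose $k$-th entry is $\Lambda^{-k}\sum_j\partial_v^k(a_j\ell)$, evaluated at $x_0$ with the values~\eqref{initial}. Let $\widetilde F$ be the first entry of $T_{4M-1}\cdots T_0J_0$.

Let $\omega\in\R^{O(m)}$ list the real and imaginary parts of all the roots and principal logarithms that can occur in~\eqref{initial}. This vector depends on $f$ and $x_0$, but not on $x$.

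Fix $x_0$, $x$, the type and the labels. By~\eqref{cramer} and induction, $\Delta_0^kA^{[k]}$ is a polynomial matrix of degree $O(km^2)$ in $(t,\lambda)$. Together with~\eqref{coords}, this shows that $\widetilde F=\mathcal N(\lambda,\omega)/\mathcal D(\lambda)$, where
$$\mathcal D=\prod_j\delta_j(x_0)^q\ \prod_s\Delta_0(x_0+t_sv,v,\lambda)^K$$
and $\mathcal N,\mathcal D$ are complex polynomials of degree $O(MKm^2)$. We define
$$s_f(x_0,x)=\sgn\Re\big(\mathcal N\,\overline{\mathcal D}\big).$$
This is a Borel function of $(x_0,x)$. It equals $\sgn\Re\widetilde F$ whenever $\mathcal D\ne0$.

\medskip
\emph{Step 3: proof of ii).}
Fix $x_0,x_1,\dots,x_N$. There are $2^{O(m)}$ types. By Step 1, the $N$ labels of one neuron are determined by the signs of $O(N)$ polynomials of bounded degree in a bounded number of variables. By Warren's theorem there are at most $(CN)^{Cm}$ arrays of labels for the $m$ neurons.

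Once the type and the array are fixed, each $s_f(x_0,x_i)$ is the sign of a fixed real polynomial in $(\lambda,\omega)\in\R^{O(m)}$, of degree at most $(m/\eta)^C$. A second application of Warren's theorem gives ii).

\medskip
\emph{Step 4: the error along a line.}
Fix $f$ and a generic pair $(u,v)$. Let $F$ and $Z$ be as in Theorem~\ref{coef}. For $\tau\in[0,1]$ consider
$$x_0=u+\tau v,\qquad x=x_0+v .$$
In the coordinate of the line $u+tv$, the path is $\tau+\gamma$. Call $\tau$ \emph{clear} if this path has distance at least $2\eta$ from $Z$. The two segments have slopes $\pm1$, so each point of $Z$ excludes a set of $\tau$ of measure at most $12\eta$. The values of $\tau$ that are not clear thus have measure at most $12C_0m^4\eta$.

We use the maximum norm on vectors and the induced norm on matrices. By Theorem~\ref{coef},
\begin{equation}\label{Abound}
\|A(t)\|\le q\Lambda\le M\qquad\text{whenever }\operatorname{dist}(t,Z)\ge\eta .
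\end{equation}

Let $\tau$ be clear. Then no label is $*$, and $\mathcal D\neq0$. By the definition of the labels, $J_0$ is the value at $\tau$ of the continuation of $J$ from $\tau+1$ along the path. The path has length $\sqrt2$, so Gr\"onwall's inequality gives
$$\|J_0\|\le2^{3M}\|J(\tau+1)\| .$$

By~\eqref{Abound}, the fundamental matrix normalized at a node has norm at most $3$ on the disc of radius $1/M$ about that node. Let $U_s$ be its value at the next node. Cauchy's estimates give $\|U_s-T_s\|\le3\cdot2^{-K}$, and so $\|T_s\|\le6$. By telescoping,
$$\|U_{4M-1}\cdots U_0-T_{4M-1}\cdots T_0\|\le4M\,6^{4M}\,2^{-K}\le2^{16M-K}.$$
Since $J(\tau+1)=U_{4M-1}\cdots U_0J_0$, we conclude that
\begin{equation}\label{error}
|\widetilde F-F(\tau+1)|\le2^{19M-K}\|J(\tau+1)\|\le\rho\,\|J(\tau+1)\| .
\end{equation}
Thus the rule can fail at a clear $\tau$ only if $t=\tau+1$ satisfies
\begin{equation}\label{small}
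\operatorname{dist}(t,Z)\ge2\eta,\qquad J(t)\ne0,\qquad|F(t)|\le\rho\|J(t)\| .
\end{equation}

\medskip
\emph{Step 5: small values are rare.}
Divide $[1,2]$ into $4M$ equal intervals, and consider one that contains a point $t_*$ satisfying~\eqref{small}. This interval has distance at least $\eta$ from $Z$. By~\eqref{Abound}, on it we have
$$\|J(t)-J(t_*)\|\le(e^{1/4}-1)\|J(t_*)\|\le\tfrac13\|J(t_*)\| .$$
Hence $\|J\|\le\frac43\|J(t_*)\|$ on the interval. Since $\Lambda\ge1$, there is also a $k<q$ with $|F^{(k)}|\ge\frac23\|J(t_*)\|$ throughout it. The case $k=0$ is excluded by~\eqref{small}, because $\rho<1/2$. By~\eqref{sublevel} and $k\le M$, the points of the interval that satisfy~\eqref{small} have measure at most
$$2k(2\rho)^{1/k}\le2M\cdot\frac{\eta}{8M^2}=\frac{\eta}{4M}.$$
Summing over the intervals, and adding the values that are not clear, we see that the rule fails for a set of $\tau\in[0,1]$ of measure at most $Cm^4\eta$.

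\medskip
\emph{Step 6: proof of i).}
Let $E\subset\I\times\I$ be the set where the rule fails. For each $\tau\in[0,1]$, the change of variables $(x_0,x)=(u+\tau v,u+(\tau+1)v)$ has Jacobian $1$. Averaging over $\tau$ gives
$$|E|=\int_{[-1,1]^d}\int_{[-1,2]^d}\int_0^1\mathbf 1_E\big(u+\tau v,\,u+(\tau+1)v\big)\,d\tau\,du\,dv .$$
Almost every $(u,v)$ is generic, so $|E|\le6^dCm^4\eta$.
\end{proof}

\subsection*{Proofs of Theorems~\ref{entropy} and~\ref{lower}}

We pass from sign patterns to entropy by the sampling argument of Dudley~\cite{Du}.

\begin{proof}[Proof of Theorem~\ref{entropy}]
Assume i). We may suppose that $\mathcal F$ consists of finitely many functions of the form~\eqref{net}, say $T\ge3$. Apply Theorem~\ref{rule} with $\eta=c\,\varepsilon/m^4$, where $c$ is so small that each rule fails on a set of measure at most $\varepsilon/8$.

By Fubini's theorem there is an $x_0$ for which the measure of $\{x:s_f(x_0,x)\ne\sgn f(x)\}$, averaged over $f\in\mathcal F$, is at most $\varepsilon/8$. For at least $T/2$ members this measure is at most $\varepsilon/4$. The functions $s_f(x_0,\cdot)$ of any two such members differ on a set of measure at least $\varepsilon/2$.

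Draw $N=\lceil4\varepsilon^{-1}\log T\rceil$ independent uniform points of $\I$. A given pair of these functions agrees at all the points with probability at most $e^{-\varepsilon N/2}\le T^{-2}$. Hence some choice of points distinguishes all pairs, and
$$T/2\le(Nm/\eta)^{Cm}.$$
This gives $\log T\le Cm\big(\log(m/\varepsilon)+\log\log T\big)$, and therefore $\log T\le Cm\log(m/\varepsilon)$.

For ii), note that $\|[f]-[g]\|_{L^1(\I)}$ is the measure of
$$\big\{(x,y)\in\I\times[0,1]:\ \sgn(f(x)-y)\ne\sgn(g(x)-y)\big\}.$$
We apply i) in dimension $d+1$ to the log-algebraic dictionary $c\,\varphi(\theta,x)+c'y$, with parameter $(\theta,c,c')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Fix a nonzero, nonnegative $\psi\in\mathcal B^r$ with support in the open cube, and extend it by zero. For an integer $k\ge1$ and $\xi\in\{0,1\}^{k^d}$, put
$$G_\xi(x)=k^{-r}\sum_{i\in\{0,\dots,k-1\}^d}\xi_i\,\psi(kx-i).$$
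These functions belong to $\mathcal B^r$ and take values in $[0,1]$. By the Gilbert--Varshamov bound, there are at least $e^{k^d/8}$ vectors $\xi$ with mutual Hamming distances at least $k^d/4$. The corresponding functions are at $L^1$ distance at least $3\varepsilon$ from each other, where $\varepsilon=k^{-r}\|\psi\|_{L^1}/12$.

Suppose that each of them is within $\varepsilon$ of some $f_\xi\in\Sigma_m(\varphi)$. Passing from $f_\xi$ to $[f_\xi]$ does not increase this distance, so the functions $[f_\xi]$ are $\varepsilon$-separated. Theorem~\ref{entropy} then yields
$$k^d\le Cm\log(mk).$$
This is false for all $m\ge2$ if $k=\lceil(C_2m\log m)^{1/d}\rceil$ and the constant $C_2$ is large enough. For this $k$, some $G_\xi$ is at distance at least $\varepsilon\ge c\,(m\log m)^{-r/d}$ from $\Sigma_m(\varphi)$.
\end{proof}

\end{document}
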